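# Sample Complexity of Scientific Discovery with Unbounded Constants: Function Trees Are Finite-Dimensional

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression fits formulas with unconstrained real constants. Over the vocabulary $\{+,\times,\exp,\sin,\cos,\mathrm{affine}\}$, even very small formulas have infinite VC dimension, so existing guarantees restrict the constants or the sensitivity of internal operations. We prove that these restrictions are unnecessary. For each size $s$, the laws of $(x,f(x))$, taken over all formulas of that size and all real constants, form a set of finite box-counting dimension in Wasserstein distance. Consequently, under every data distribution, the generalization gap of a formula in $p$ variables is of order $\sqrt{(sp+C_s)\log L/n}$ for large $L$. Here $L$ is the Lipschitz constant of the fitted function alone, and $C_s$ depends only on $s$. In high dimension this is sharp up to an absolute constant. Under a mild regularity condition on the data, training with small input noise learns the whole unrestricted class at rate $\sqrt{\log n/n}$. The dimension theorem and the logarithmic dependence on $L$ both fail once $\arcsin$ is added to the vocabulary.

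## 1. Introduction

Symbolic regression (SR) rests on the expectation that a short formula which fits the data will also predict well. Brevity alone cannot guarantee this. The formula $\sin(\omega x)$ fits arbitrary labels in $[-1,1]$ at generic points, because one real constant can store a whole dataset.

Kocabay, Akkuş and Yalçın (2026) proposed stability as the missing condition. For depth-$d$ trees with bounded leaves and $L_0$-Lipschitz operators, they obtain a gap of order $L_0^d/\sqrt n$, up to vocabulary and arity factors. Their experiments measure a different quantity, the gradient of the fitted function, which they present as a proxy.

This raises a basic question: does stability of the *computed function* suffice? A stable function may be computed through enormous frequencies and cancelling exponentials, so no covering of parameter space is available. Treating it merely as an $L$-Lipschitz function gives metric entropy of order $(L/\varepsilon)^p$.

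We show that stability of the computed function suffices, and that it costs only a logarithm. A formula can store unlimited information in its constants, but only $O(\log(1/\varepsilon))$ bits of it are visible at resolution $\varepsilon$.

**Contributions.**

- We prove that the graph laws of formulas of a given size, with arbitrary constants and arbitrary nesting, form a finite-dimensional set (Theorem 4.1).
- We derive a distribution-free generalization bound that is logarithmic in the end-to-end Lipschitz constant (Theorem 4.4), with a matching lower bound (Proposition 5.1).
- We show that the whole class, with no stability constraint, is agnostically learnable at a nearly parametric rate on regular distributions (Theorem 4.7).
- We show that sampled gradients cannot replace the Lipschitz constant, and that $\arcsin$ cannot be admitted freely (Propositions 5.2 and 5.3).

**Explicit versus non-explicit quantities.** The dependence on sample size, input dimension and Lipschitz constant is explicit. The constant $C_s$ comes from a compactness argument, and we give no upper bound on it.

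## 2. Related Work

**Generalization in symbolic regression.** The bound of Kocabay et al. (2026) uses vector contraction at every node. Nomura, Hamano and Ono (2026) count tree structures and cover the constants. Their bound contains a term $RG\sqrt{s/n}$, where $R$ bounds the constants and $G$ bounds the sensitivity to them. Karpinski and Macintyre (1997) allow unbounded constants for Pfaffian operators, which excludes sines of unbounded arguments. None of these results controls our class.

**Lipschitz functions with unbounded weights.** The law of robustness of Bubeck and Sellke (2021) assumes polynomially bounded parameters. Shmalo (2026) removes that assumption for two-layer piecewise-linear networks, by bounding the entropy of the networks whose realized function is Lipschitz. This is the closest precedent for Theorem 4.3. It uses the fact that kinks on different hyperplanes cannot cancel, which has no counterpart for analytic operators.

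**Universal formulas.** With both $\sin$ and $\arcsin$, formulas of fixed size approximate every continuous function (Laczkovich and Ruzsa, 2000; Yarotsky, 2021). Proposition 5.3 adapts the staircase construction used for this purpose. Yarotsky (2023) obtained algebraic constraints for networks with one transcendental layer, and conjectured that fixed-size sine networks are not universal. Finite dimension implies non-universality, but non-universality alone gives no learning rate.

**Learning with noise.** Training on perturbed inputs is vicinal risk minimization (Chapelle et al., 2000). Fathollah Pour and Ashtiani (2022) control capacity by inserting noise between composed classes of bounded capacity. We perturb only the input, and our internal operations have unbounded capacity.

**Asymptotics of oscillatory functions.** Our proof uses ideas from several sources:

- equidistribution in Hardy fields (Boshernitzan, 1994);
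- expansions with oscillating coefficients (Salvy and Shackell, 2010; Cluckers et al., 2018);
- Noetherian arguments for convergent series (Denef and van den Dries, 1988);
- shortest-relation arguments in differential algebra (Rosenlicht, 1976);
- the valuation of Lightstone and Robinson (1975).

We need estimates that are uniform over all constants, allow nested oscillation, and lose only polynomial factors.

## 3. Preliminaries

### 3.1 Learning setup

Let $\mathcal X\subset\mathbb R^p$ be convex with $B_1\subset\mathcal X\subset B_\rho$, where $B_\rho$ is the centered Euclidean ball of radius $\rho$. The cube $[-1,1]^p$ has $\rho=\sqrt p$. The sample consists of $n$ independent draws from a distribution on $\mathcal X\times[-1,1]$. We write $R(f)=\mathbb E(f(x)-y)^2$, and $\widehat R(f)$ for its empirical version.

In the main text, $c$ and $C$ are positive absolute constants and $G$ is a standard Gaussian vector.

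### 3.2 Trees, size, and constants

**Definition 3.1.** A *formula of size $s$* is a list of at most $s$ nodes. Each node is either an affine leaf $\theta^\top x+\theta_0$ with arbitrary real coefficients, or one of
$$+,\quad\times,\quad\exp,\quad\sin,\quad\cos,\quad \mathbf 1[\,\cdot>0]$$
applied to earlier nodes. Its value is the last node, clipped to $[-1,1]$.

Let $\mathcal H_s$ be the resulting class of functions on $\mathbb R^p$. Let $\mathrm{Lip}(f)$ be the Lipschitz constant of $f$ on $\mathcal X$, and put $\mathcal H_{s,L}=\{f\in\mathcal H_s:\mathrm{Lip}(f)\le L\}$.

Nodes may be reused. The definition therefore covers the trees of Kocabay et al., as well as networks with sine and ReLU activations.

### 3.3 Graph laws

For a formula $f$ in $r$ variables, its *graph law* $\gamma_f$ is the law of $(x,f(x))$ with $x$ uniform on $[-1,1]^r$. We compare laws by
$$W_1(\gamma,\gamma')=\sup\Big\{\int\phi\,d\gamma-\int\phi\,d\gamma' : \phi\text{ is 1-Lipschitz}\Big\}.$$

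## 4. Main Theoretical Results

### 4.1 A dimension theorem

**Theorem 4.1 (Graph laws are finite-dimensional).** For all $s,r$ there is $D<\infty$ with the following property. For every $0<\eta\le1/2$, the formulas of size $s$ in $r$ variables can be split into at most $\eta^{-D}$ classes, such that $W_1(\gamma_f,\gamma_g)\le\eta$ whenever $f$ and $g$ share a class.

The full proof occupies Appendices A–C. In outline, we rewrite the arguments of the sines into groups of widely separated frequencies. Frequencies beyond every power of $1/\eta$ act as independent uniform phases. Every remaining sine has an argument equal to a constant plus a function of polynomial size. Only boundedly many constants are needed, so o-minimality gives a polynomial count.

The main obstacle is a *staircase*: an argument that is nearly flat on many intervals and makes huge jumps between them. It could store separate information on each step. Lemma B.1 rules this out.

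**Remark.** The proof uses the vocabulary only inside the arguments of $\sin$ and $\cos$. Nodes that feed no sine or cosine may also use division, $\log$, roots, $\tanh$ or $\arcsin$, with value $0$ where undefined. All results of this section hold for that larger class.

### 4.2 A smoothing lemma

From now on
$$\Delta=3sp+C_s,$$
where $C_s$ is a sufficiently large number depending only on $s$.

**Lemma 4.2.** For $0<h,\varepsilon\le1/2$, the class $\mathcal H_s$ can be split into at most $(\rho/(h\varepsilon))^{\Delta}$ classes such that any $f,g$ in one class satisfy
$$|\mathbb E\phi(f(x+hG))-\mathbb E\phi(g(x+hG))|\le\varepsilon$$
for all $x\in B_\rho$ and all 1-Lipschitz $\phi:[-1,1]\to[-1,1]$.

*Proof.* Let $r=\min(s,p)$ and $M=\rho+8\sqrt r/\varepsilon$. Choose $A\in\mathbb R^{r\times p}$ with orthonormal rows whose span contains the slopes of all leaves of $f$. Then $f(x)=f_0(Ax/M)$ for a formula $f_0$ of size $s$ in $r$ variables.

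The first expectation equals $\Xi(Ax)$, where $\Xi(z)=\mathbb E\phi(f_0((z+hAG)/M))$. Since $AG$ is standard Gaussian, $\Xi$ does not depend on $A$ and is $(1/h)$-Lipschitz. Let $k_h$ be the density of $hAG$. For $\|z\|\le\rho$, Markov's inequality shows that $\Xi(z)$ is within $\varepsilon/8$ of
$$\int(2M)^r\,k_h(Mw-z)\,\phi(v)\,d\gamma_{f_0}(w,v).$$
The integrand is $2(M/h)^{r+1}$-Lipschitz.

Classify $f_0$ by Theorem 4.1 with $\eta=(\varepsilon/8)(h/M)^{r+1}$. This gives at most $(\rho/(h\varepsilon))^{C_s}$ classes. Classify $A$ by splitting the operator-norm unit ball into sets of diameter at most $\varepsilon h/(2\rho)$. This needs at most $(1+8\rho/(h\varepsilon))^{rp}\le(\rho/(h\varepsilon))^{3sp}$ sets. Within a joint class the error is at most $2\cdot\varepsilon/8+\varepsilon/4+\varepsilon/2$. ∎

**Theorem 4.3 (Entropy of stable formulas).** For $L\ge1$ and $0<\varepsilon\le1/2$, the covering numbers in the supremum norm on $\mathcal X$ satisfy
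$$\log\mathcal N(\varepsilon,\mathcal H_{s,L})\le C\Delta\log(s\rho L/\varepsilon).$$

*Proof.* Put $\kappa=\varepsilon/(12\rho L)$ and $h=\kappa\varepsilon/(24\sqrt s)$. For $x\in\mathcal X$, the ball of radius $\kappa$ about $x_1=(1-\kappa)x$ lies in $\mathcal X$. With $A$ as above, $f(x_1+hG)=f(x_1+hA^\top AG)$ and $\mathbb E\|A^\top AG\|\le\sqrt s$. Hence
$$|\mathbb Ef(x_1+hG)-f(x)|\le L\kappa\rho+Lh\sqrt s+2h\sqrt s/\kappa\le\varepsilon/4 .$$
Apply Lemma 4.2 with accuracy $\varepsilon/2$ and $\phi(v)=v$. Each class meets $\mathcal H_{s,L}$ in a set of diameter at most $\varepsilon$. ∎

### 4.3 PAC-style generalization bound

**Theorem 4.4 (End-to-end stability suffices).** For every data distribution and $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal H_s$ satisfies
$$|R(f)-\widehat R(f)|\le C\sqrt{\frac{\Delta\log\big(2s\rho(1+\mathrm{Lip}(f))\big)+\log(1/\delta)}{n}} .$$

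*Proof.* By Theorem 4.3 and Dudley's entropy integral, the Rademacher complexity of $\mathcal H_{s,L}$ is at most $C\sqrt{\Delta\log(2s\rho L)/n}$. The loss is 4-Lipschitz and bounded by 4, so the standard Rademacher bound (Bartlett and Mendelson, 2002) controls the gap on $\mathcal H_{s,L}$. Apply it with $L=2^j$ and failure probability $2^{-j}\delta$ for every $j\ge1$. ∎

### 4.4 From complexity to sample complexity

Two consequences are immediate. The second uses $R(f)\ge\sigma^2:=\mathbb E\,\mathrm{Var}(y\mid x)$.

**Corollary 4.5 (PAC sample complexity).** For $L\ge1$, empirical risk minimization over $\mathcal H_{s,L}$, to accuracy $\varepsilon/2$, has excess risk at most $\varepsilon$ with probability $1-\delta$ once
$$n\ge C\,\frac{\Delta\log(2s\rho L)+\log(1/\delta)}{\varepsilon^2}.$$

**Corollary 4.6 (Overfitting forces exponential steepness).** With probability at least $1-\delta$, every $f\in\mathcal H_s$ with $\widehat R(f)\le\sigma^2-\varepsilon$ satisfies
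$$1+\mathrm{Lip}(f)\ge\frac1{2s\rho}\exp\Big(\frac{c\varepsilon^2n-\log(1/\delta)}{\Delta}\Big).$$

**Interpretation.** A depth-$d$ binary tree with 1-Lipschitz leaves and $L_0$-Lipschitz operators, $L_0\ge1$, has $\mathrm{Lip}(f)\le(\sqrt2L_0)^{d-1}$. At a fixed size, the factor $L_0^d$ therefore becomes $\sqrt{d\log(2L_0)}$. Instability that cancels before reaching the output costs nothing.

### 4.5 Learning without a stability constraint

Define the jittered training loss
$$\widehat R^h(f)=\frac1n\sum_{i=1}^n\mathbb E_G\big(f(x_i+hG)-y_i\big)^2,$$
and let $R^h(f)$ be its expectation.

**Theorem 4.7.** Let $0<h\le1/2$. For every data distribution, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal H_s}|R^h(f)-\widehat R^h(f)|\le C\sqrt{\frac{\Delta\log(\rho/h)+\log(1/\delta)}n}.$$

Suppose also that $x$ has a density $u_0$, and that $u_0$ and $u_1=u_0\,\mathbb E[y\mid x]$ have total variation at most $\beta$ as functions on $\mathbb R^p$. Let $n\ge2$, and let $\hat f$ minimize $\widehat R^{1/n}$ over $\mathcal H_s$ to within $1/n$. Then, with probability at least $1-\delta$,
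$$R(\hat f)-\inf_{f\in\mathcal H_s}R(f)\le C\sqrt{\frac{\Delta\log(\rho n)+\log(1/\delta)}n}+\frac{6\beta}n .$$

*Proof.* Apply Lemma 4.2 to $\phi(v)=(v-y)^2/4$. The jittered losses, as functions of $(x,y)$, have supremum-norm entropy at most $\Delta\log(\rho/(h\varepsilon))$ at scale $4\varepsilon$. Dudley's integral gives the first claim.

For the second, let $k_h$ be the density of $hG$. Then
$$R^h(f)-R(f)=\int f^2\,(u_0*k_h-u_0)-2\int f\,(u_1*k_h-u_1).$$
Since $\|u_j*k_h-u_j\|_1\le\beta h$, we have $|R^h(f)-R(f)|\le3\beta h$ for every $f$. Combine this with the first claim at $h=1/n$. ∎

## 5. Examples

### 5.1 Setup

We test the hypotheses with explicit constructions, using a classical digit encoding. Given signs $\sigma_1,\dots,\sigma_N$, let $d_k=1$ if $\sigma_k=1$ and $d_k=5$ otherwise. Then $\omega=2\pi\sum_kd_k8^{-k-1}\in[0,2\pi]$ satisfies
$$\sigma_k\sin(8^k\omega)\ge1/\sqrt2\qquad(1\le k\le N).\tag{1}$$

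### 5.2 Results

**Proposition 5.1 (Sharpness).** Let $s\ge8$, $p\ge2$ and $L\ge(sp)^4$. For some distribution,
$$\mathbb E\sup_{f\in\mathcal H_{s,L}}|R(f)-\widehat R(f)|\ge c\min\Big\{1,\sqrt{sp\log L/n}\Big\}.$$
Thus, on the ball or the cube and in this range of $L$, Theorem 4.4 is sharp up to an absolute constant once $p\ge C_s$.

*Proof.* Let $m=\lfloor s/8\rfloor$ and $N=\lfloor\log_8\sqrt L\rfloor$. For $\omega_{al}\in[-2\pi,2\pi]$ consider the trees
$$f(x)=\sum_{a=1}^m e^{-(4mx_1-2a)^2}\sin\Big(2\cdot8^N\sum_{l=2}^p\omega_{al}x_l\Big).$$
They have $8m-1$ nodes and Lipschitz constant at most $m(4m+4\pi8^N\sqrt p)\le L$.

At the point $\frac a{2m}e_1+\frac12 8^{k-N}e_l$, the $a$-th summand equals $\sin(8^k\omega_{al})$ and the others total less than $0.04$. By (1), these $m(p-1)N\ge c\,sp\log L$ points are shattered with margin $1/2$.

Let $x$ be uniform on them and let $y$ be an independent random sign. The signed gaps of $f$ and $-f$ differ by $\frac4n\sum_iy_if(x_i)$. Choosing the majority sign at each point makes this at least $\frac2n\sum_z|\sum_{i:x_i=z}y_i|$, whose expectation has the stated order. ∎

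**Proposition 5.2 (Sampled gradients are not a certificate).** Let $x$ be uniform on $[-1,1]$ and let $y$ be an independent random sign. Fix $n$, a batch size and $\varepsilon>0$. Almost surely there is a tree of absolutely bounded size with $\widehat R(f)\le\varepsilon$ and $R(f)\ge1$, such that $|f'|\le\varepsilon$ on the training set and, with probability at least $1-\varepsilon$, on a fresh batch.

*Proof.* The inputs are almost surely rationally independent. By Kronecker's theorem there is $\omega$ with $y_i\sin(\omega x_i)>0$ for all $i$. Take $f=1-2\exp(-\exp(M\sin\omega x))$. As $M\to\infty$, we have $f\to\mathrm{sign}(\sin\omega x)$ and $f'\to0$ wherever $\sin\omega x\ne0$. Finally $R(f)=1+\mathbb Ef^2$. ∎

This distribution satisfies the hypothesis of Theorem 4.7, so the jitter in that theorem cannot be omitted.

**Proposition 5.3 (Staircases).** Let $\mathcal X=[-1,1]$.

(a) If $\arcsin$ is added to the vocabulary, then for a fixed $s$ and all large $L$ we have $\log\mathcal N(1/4,\mathcal H_{s,L})\ge cL$. Theorems 4.1, 4.3 and 4.4 then fail.

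(b) For the vocabulary of Definition 3.1, Theorem 4.3 requires $C_s\ge2^{cs}$ for large $s$.

*Proof.* Put $v=2\pi Nx$ and
$$f(x)=(\cos v-\cos1)_+\,\sin\big(\omega\,8^{\Sigma(v)/2\pi}\big),$$
where $\Sigma(2\pi k)=2\pi k$ for all integers $k$. By (1), these functions shatter the points $k/N$, $1\le k\le N$, with margin greater than $1/4$.

For (a), take $\Sigma(v)=v-\arcsin(\sin v)$. It is constant on each interval $|v-2\pi k|\le1$, so $\mathrm{Lip}(f)\le2\pi N$. This contradicts Theorem 4.3, and hence Theorem 4.1. The argument of Proposition 5.1 contradicts Theorem 4.4.

For (b), let $\Sigma$ be the $j$-fold iterate of $v\mapsto v-\sin v$, and let $N=3^{j-2}$. On $|v-2\pi k|\le1$, the $l$-th iterate is within $6^{-(3^l-1)/2}$ of $2\pi k$. Hence $|\Sigma'|\le6^{1-3N}/2$ there, which gives $\mathrm{Lip}(f)\le4\pi N$. The size is $O(j)$ and $\log N=O(j)$, while the entropy is at least $N\log2$. ∎

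**Limitations.** Because $C_s$ is not explicit, our bounds give rates and not numerical certificates. They need not improve on earlier bounds when all constants are known to be small. We do not treat division, logarithms or roots inside a sine. We also do not address the cost of searching for a formula or of computing its Lipschitz constant.

## 6. Conclusion

At resolution $\varepsilon$, a formula of fixed size carries $O(\log(1/\varepsilon))$ bits, whatever its constants. Short formulas therefore generalize unless the function they compute is exponentially steep, and on regular data a small input perturbation removes that exception. The main remaining problems are to bound $C_s$ effectively and to allow division and logarithms inside trigonometric nodes.

## A. Additional Proof Details: Tame Sets and Averaging

Notation in the appendices is independent of the learning setup. In this appendix $T\ge2$ is an integer, and $|I|$ is the Lebesgue measure of $I\subset[0,1]$.

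### A.1 Reduction to one variable

**Proposition A.1.** Fix $s,q$. There is $K$ such that the following holds for all $T\ge K$. Partition $[-1,1]^q$ into boxes $b$ of side $1/T$. Let $g(t)$ range over the $q$-tuples of size-$s$ formulas in the single input $\sin t$. Then every vector
$$\big(|\{t\in[0,1]:g(t)\in b\}|\big)_b$$
is within $T^{-q-1}$, in each entry, of one of $T^K$ fixed vectors.

*Proof of Theorem 4.1 from Proposition A.1.* The proposition covers the laws of $g(t)$ by $T^K$ closed $W_1$-balls of radius $O_q(1/T)$. These balls also cover all weak limits of such laws.

Given $f$ in $r$ variables, put $x_l=\sin(N^l\sin t)$ for $l\le r$. Then $(x,f(x))$ is a tuple of formulas in $\sin t$, of size independent of $N$. As $N\to\infty$, the vector $(N^l\sin t)_l$ equidistributes modulo $2\pi$ by the Riemann–Lebesgue lemma. So the law of $x$ tends to the product arcsine law.

For fixed constants, all sine and cosine arguments in $f$ are bounded on the cube. Hence $f$ is definable there in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, and is continuous almost everywhere. The law of $(x,f(x))$ therefore tends to the graph law $\gamma_f^\circ$ under arcsine inputs.

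Finally, $d\gamma_f=w\,d\gamma_f^\circ$, where $w(x)=\prod_l\frac\pi2\sqrt{1-x_l^2}$ is bounded and $\frac12$-Hölder. Thus $W_1(\gamma_f,\gamma_g)=O_r\big(W_1(\gamma_f^\circ,\gamma_g^\circ)^{1/2}\big)$. Take $T$ of order $\eta^{-2}$. ∎

### A.2 Convergent series

**Lemma A.2.** Give the variables $Y_1,\dots,Y_a,Z_1,\dots,Z_b$ degrees in $\mathbb Z^d$. Let $A=\sum_lZ_lA^{(l)}(Y)$, where the $A^{(l)}$ are convergent complex power series. Let $A_\gamma$ be the sum of the monomials of $A$ of degree $\gamma$.

1. Each $A_\gamma$ is a finite sum of expressions $Z_lY^\alpha B(Y^{\beta_1},\dots,Y^{\beta_e})$. Here $Z_lY^\alpha$ has degree $\gamma$, the $Y^{\beta_j}$ are nonconstant of degree $0$, and $B$ converges.
2. We have $A=\sum_{\gamma\in F}A_\gamma U_\gamma(Y)$ for a finite set $F$ and convergent series $U_\gamma$ with $U_\gamma(0)=1$.

*Proof.* (1) By Dickson's lemma, the monomials in $Y$ of degree $0$ are generated by finitely many $Y^{\beta_j}$. By the same lemma, every monomial $Z_lY^\alpha$ of degree $\gamma$ is one of finitely many such monomials times a monomial of degree $0$. Choose one factorization for each. Exponential bounds on coefficients are preserved, so the resulting series $B$ converge.

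(2) The ring $\mathbb C\{Y\}$ is Noetherian and local, with maximal ideal $\mathfrak m$. So the module $M$ generated by all the $A_\gamma$ is generated by those with $\gamma$ in a finite set $F$.

For $\delta\notin F$, write $A_\delta=\sum_{\gamma\in F}V_\gamma A_\gamma$. We may replace $V_\gamma$ by its component of degree $\delta-\gamma\ne0$, which lies in $\mathfrak m$. So $A_\delta\in\mathfrak mM$. By Krull's theorem, submodules of a finitely generated module are $\mathfrak m$-adically closed. Hence $A-\sum_{\gamma\in F}A_\gamma\in\mathfrak mM$. ∎

Fix a countable set $\mathcal P$ of convergent series with the following properties.

- It contains $\exp$ and all polynomials over $\mathbb Q(i)$.
- It is closed under ring operations, conjugation, differentiation, and substitution of series without constant term.
- It contains a choice of all the series produced by Lemma A.2 from its members.

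Such a set exists because these are countably many finitary closure conditions.

Let $\mathcal R$ be the real exponential field, expanded by the members of $\mathcal P$ restricted to small polydiscs. Its language is countable. It is o-minimal, being a reduct of $\mathbb R_{\mathrm{an},\exp}$ (van den Dries, Macintyre and Marker, 1994). "Definable" will mean definable in $\mathcal R$, with parameters displayed.

### A.3 Tame sets

A *tame set* with real parameter vector $c$ has the form
$$\{z:\ Q_1n_1\cdots Q_ln_l\ \ (z,c,n)\in D\}.$$
Here $D$ is definable, and each $Q_j$ is a quantifier over the integers $|n_j|\le T^{K_j}$. A *tame map* has the form $z\mapsto F(z,c,n(z))$, where $F$ is definable and the integer *label* $n(z)$ is bounded by a power of $T$ and has a tame graph.

The data other than $T$ and $c$ form the *shape*. There are countably many shapes. Exponents written $O(1)$ depend only on shapes.

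Tameness is preserved by Boolean operations, composition and preimages, with shapes depending only on shapes. The map $v\mapsto e^{iv}$ on $|v|\le T^K$ is tame, with label $\lfloor v/2\pi\rfloor$. So is $u\mapsto u^m$ on the unit circle, for $|m|\le T^K$. We use three further facts.

**(T1)** A tame set is a Boolean combination of $T^{O(1)}$ members of one definable family. We call these its *basic sets*.

**(T2)** Divide $[0,1]^d$ into $N^d$ equal cubes. At most $T^{O(1)}N^{d-1}$ cubes are *split*, meaning that they meet both a basic set and its complement. Indeed, the boundaries of the basic sets lie in a definable family of sets of dimension less than $d$, and each meets $O(N^{d-1})$ cubes (Yomdin and Comte, 2004).

**(T3)** Let $H(c,b)\subset[0,1]^d$ have a fixed shape, let $b$ range over $T^{O(1)}$ given values, and fix $K$. As $c$ varies, the vectors $(\mathrm{vol}\,H(c,b))_b$ lie within $T^{-K}$ per entry of $T^{O(1)}$ fixed vectors.

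To see (T3), use (T2) to replace each volume by the fraction of cube centers in the set, with $N=T^{O(1)}$. These fractions are determined by $T^{O(1)}$ instances of one definable condition on $c$. Definable families have finite VC dimension (Laskowski, 1992), so Sauer's lemma leaves $T^{O(1)}$ truth patterns.

### A.4 Systems of phases

A *system* is a list of real *phases* $\varphi_1,\dots,\varphi_k$ on $[0,1]$, where $\varphi_j$ is a tame function of $(t,u_1,\dots,u_{j-1})$ and $u_j=e^{i\varphi_j}$. No bound is imposed on the phases. The *state* and the *frequency* of the system are
$$X(t)=(t,u_1(t),\dots,u_k(t)),\qquad \mu(t)=1+\sum_j|\varphi_j'(t)|.$$
The state space $[0,1]\times(S^1)^k$ carries the uniform probability measure $\mathrm{vol}$.

**Lemma A.3.** Let $g(t)$ be a tame map of the state.

1. There are disjoint open intervals $J$, of total length $1$, with
$$\sum_J\frac1{\inf_J\mu}\le T^{O(1)}.$$
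On each $J$, the state, the phases and $g$ are $C^2$ members of a definable family depending only on the shapes, and each real coordinate of $g$ has constant sign.
2. Almost everywhere, $g'$ equals a tame map of the state with the same parameters.
3. For real-valued $g$ and all $a,M>0$,
$$|\{t:\ |g|\le a,\ |g'|\ge Ma\mu\}|\le T^{O(1)}/M .$$

*Proof.* (1) Start from $(0,1)$, add the phases one at a time, and finally add $g$. By (T1) and o-minimality, each current interval splits into $T^{O(1)}$ subintervals on which the new function has constant label and sign, and is $C^2$ with monotone derivative of constant sign. This multiplies the sum by at most $T^{O(1)}$.

For a new phase $\varphi$, also cut at the points where $\varphi$ crosses $2\pi\mathbb Z$. On each piece, $e^{i\varphi}$ belongs to a fixed definable family. Consider a subinterval on which $|\varphi'|$ is nondecreasing; the other case is symmetric. A piece that follows a full period $P$ has $\inf|\varphi'|\ge2\pi/|P|$. All such pieces together contribute at most $1/(2\pi)$ to the sum. Each subinterval has at most two other pieces, and for these we use the previous bound.

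(2) Near $t\in J$ all labels are constant, and $u_j(t')=u_j(t)e^{i(\varphi_j(t')-\varphi_j(t))}$ with a small exponent. By induction on $j$, the germ of $g$ at $t$ is definable uniformly in $X(t)$, the parameters and the labels at $t$. So is its derivative.

(3) On $J$, the function $g$ has boundedly many monotone pieces, so $\int_{J\cap\{|g|\le a\}}|g'|=O(a)$. Apply Markov's inequality and sum over $J$. ∎

### A.5 Averaging over fast phases

In a *block system*, the phases form consecutive blocks $\theta^1,\dots,\theta^\ell$, and each block is a tame map of the state of the earlier blocks. Let $\mu_l$ be the frequency of the blocks before $\theta^l$.

Given exponents $a_1,\dots,a_\ell,b$, let $\Lambda_l$ be the set of states at which
$$|m\cdot(\theta^l)'|\ge T^b\mu_l\quad\text{for all integer vectors with }0<|m|_\infty\le T^{a_l}.$$
Derivatives here mean their tame representatives from Lemma A.3. The set $\Lambda_l$ is tame and involves only earlier blocks. Its shape does not depend on $b$, since $T^b$ is a parameter. Put $\Lambda=\bigcap_l\Lambda_l$.

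**Lemma A.4.** Given $K$ and the shapes of a block system and of a tame set $H$ of states, there are $a_1,\dots,a_\ell,b$ such that, for all $T$ and all parameters,
$$\big|\,|\{t:X(t)\in H\cap\Lambda\}|-\mathrm{vol}(H\cap\Lambda)\,\big|\le T^{-K}.$$

*Proof.* We replace the blocks by independent uniform variables, starting from the last. When we reach $\theta=\theta^l$, of length $d$, we condition on the later variables and treat them as parameters.

Let $E$ be the set of $t$ at which $\Lambda_1,\dots,\Lambda_l$ hold. Let $H_t\subset(S^1)^d$ be the fiber of $H\cap\Lambda_{l+1}\cap\dots\cap\Lambda_\ell$ over the state of the earlier blocks. We must compare
$$|\{t\in E:e^{i\theta(t)}\in H_t\}|\qquad\text{and}\qquad\int_E\mathrm{vol}(H_t)\,dt.\tag{2}$$

Divide the torus into $N^d$ cubes $Q$. Let $I_Q$ be the set of $t\in E$ for which $H_t$ contains the center of $Q$. Let $B_Q$ be the set of $t\in E$ for which a basic set of $H_t$ splits $Q$. For $t\in E$ and $u\in Q$,
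$$|\mathbf 1_{H_t}(u)-\mathbf 1_{I_Q}(t)|\le\mathbf 1_{B_Q}(t).$$
By (T2), $\sum_QN^{-d}|B_Q|\le T^{K_1}/N$. The exponent $K_1$ depends only on the shapes and on $a_{l+1},\dots,a_\ell$.

Apply Lemma A.3 to the earlier blocks, with $g=\theta$. Each $I\in\{I_Q,B_Q\}$ meets each interval $J$ in $T^{O(1)}$ intervals. On $J$, the function $m\cdot\theta'$ has boundedly many monotone pieces, uniformly in $m$. The first derivative test gives $|\int e^{i\varphi}|\le4/\inf|\varphi'|$ on any interval where $\varphi'$ is monotone. Hence, for $0<|m|_\infty\le T^{a_l}$,
$$\Big|\int_Ie^{im\cdot\theta}\,dt\Big|\le\sum_J\frac{T^{O(1)}}{T^b\inf_J\mu_l}\le T^{O(1)-b}.$$

The Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997) bounds the box discrepancy of a measure $\nu$ of mass at most 1 by $O_d\big(1/M+\sum_{0<|m|_\infty\le M}|\hat\nu(m)|\big)$. Therefore
$$\big|\,|\{t\in I:e^{i\theta}\in Q\}|-N^{-d}|I|\,\big|=O_d\big(T^{-a_l}+T^{K_2-b}\big),$$
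where $K_2$ does not depend on $N$ or $b$. The two quantities in (2) thus differ by
$$O_d\big(T^{K_1}/N+N^d(T^{-a_l}+T^{K_2-b})\big).$$
For $l=\ell,\dots,1$ in turn, choose $N$ to be a large power of $T$, and then choose $a_l$ large. Choose $b$ last. ∎

## B. Separating the Frequencies

### B.1 Generic points

We now work in an ultrapower of the reals along a nonprincipal ultrafilter on $\mathbb N$, with $T$ an infinite integer. Shapes and exponents remain standard, and Appendix A transfers.

Write $a\preceq b$ if $|a|\le T^K|b|$ for some standard $K$. Write $a\prec b$ if $|a|\le T^{-K}|b|$ for all standard $K$. Write $a\asymp b$ if $a\preceq b\preceq a$. We call $a$ *moderate* if $a\preceq1$, and *negligible* if $a\prec1$. The *residue field* of a field consists of its moderate elements modulo its negligible ones.

Fix a standard $K_0$ and a countable elementary substructure $\mathbf k\ni T$ of the ultrapower of $(\mathcal R,\mathbb Z,\sin)$. All systems below have parameters in $\mathbf k$.

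Consider the real tame functions of such systems whose own parameters are elements of $\mathbf k$ or moderate integers. They fall into countably many internal families of $T^{O(1)}$ members each: fix everything except the integers, and bound those by a power of $T$.

By Lemma A.3 and a union bound, each family has a standard exponent $\beta$ such that, for every $\alpha\in\mathbb Z$, the set
$$\{t:\ \text{some member has }|g|\le T^\alpha\text{ and }|g'|\ge T^{\alpha+\beta}\mu\}$$
has measure at most $T^{-K_0}$. Call these sets *bad*. Also call bad, for each family, the null set on which some member is not locally $C^2$ of constant sign, or has a derivative different from its tame representative. There are countably many bad sets. A point is *generic* if it lies in none of them.

For the rest of this appendix fix a generic point $\tau$. The germs at $\tau$ of the functions above, complexified, form a differential field. We compare germs through their values at $\tau$.

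For $\lambda\succeq1$, let $\mathbb K_\lambda$ be the differential subfield of germs that come from systems with $\mu(\tau)\preceq\lambda$. It is closed under the following *elementary operations*:

- ring operations and conjugation;
- $g\mapsto e^g$ for real $g$;
- $g\mapsto e^{ig}$ for real moderate $g$;
- evaluation of members of $\mathcal P$ at negligible arguments.

Let $\mathrm{Cl}(E)$ be the closure of $\mathbf k[i]\cup E$ under these operations. A system $X$ is *elementary* if $\varphi_j\in\mathrm{Cl}(e^{it},u_1,\dots,u_{j-1})$ for every $j$. In that case put $\mathrm{Cl}(X)=\mathrm{Cl}(e^{it},u_1,\dots,u_k)$. This ring is closed under differentiation, by the chain rule. Its elements are germs of tame functions of the state with parameters in $\mathbf k$.

To an elementary system we attach a top frequency $\lambda$ and a field $\mathbb F$ of slower germs.

- If every $\varphi_j'$ is moderate, let $\lambda=1$ and let $\mathbb F$ consist of the constant germs in $\mathbb K_1$.
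- Otherwise, let $j_0$ be the first index such that $\varphi_j'\preceq\varphi_{j_0}'$ for all $j$. Put $\lambda=|\varphi_{j_0}'|$ and $\mathbb F=\bigcup_{1\preceq\kappa\prec\lambda}\mathbb K_\kappa$. Note that $\varphi_{j_0}\in\mathbb F$.

In both cases $\mathbb F$ is a differential field, is closed under the elementary operations, and contains $\lambda$ and all moderate integers. For $g\in\mathbb K_\lambda$ and $c\in\mathbb F$, genericity gives
$$g\preceq1\Rightarrow g'\preceq\lambda,\qquad g\prec1\Rightarrow g'\prec\lambda,\qquad c\preceq1\Rightarrow c'\prec\lambda.\tag{3}$$

### B.2 Frames and the absence of staircases

Let $\psi=(\psi_0,\dots,\psi_j)$ be real germs with $\psi_l'\in\mathbb F$ and $e^{i\psi_l}\in\mathbb K_\lambda$. Call a standard vector $m\in\mathbb Z^{j+1}$ *slow* if $m\cdot\psi'\prec\lambda$. Assume that $e^{im\cdot\psi}\in\mathbb F$ for every slow $m$.

Let $w=(w_1,\dots,w_n)$ be further germs. A *term* is an expression
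$$z=c\,e^{im\cdot\psi+q\cdot w},\qquad c\in\mathbb F,\quad m\in\mathbb Z^{j+1},\quad q\in\mathbb Q^n .$$
Its *degree* is the class of $(m,q)$ in the group $\Gamma=(\mathbb Z^{j+1}/\text{slow vectors})\times\mathbb Q^n$. This group is torsion-free. Terms of degree $0$ lie in $\mathbb F$, and terms of equal degree add up to a term.

Let $\mathcal A_n$ be the ring of finite sums $\sum_lz_lA^{(l)}(\eta_1,\dots,\eta_a)$, where the $z_l$ are terms, the $\eta$'s are negligible terms, and $A^{(l)}\in\mathcal P$. Define $\mathcal A_l$ in the same way from $w_1,\dots,w_l$, and put $\mathcal A_{-1}=\mathbb F$. An element is *centered* if it has such a representation in which no monomial $z_l\eta^\alpha$ of degree $0$ occurs.

We call $(\psi;w)$ a *frame* if two further conditions hold.

- Each $w_l$ is a centered element of $\mathcal A_{l-1}$, and is either real, or imaginary and moderate.
- No nontrivial rational combination of the $w_l$ is negligible.

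For a frame, $\mathcal A_n\subset\mathbb K_\lambda$. The centered elements form an $\mathbb F$-vector space that is closed under conjugation. We also have the following three properties.

**(E1)** Every $g\in\mathcal A_n$ is a finite sum $\sum_\gamma z_\gamma U_\gamma(\eta)$, where $z_\gamma$ is a term of degree $\gamma$ and $U_\gamma(0)=1$. If $g$ is centered, degree $0$ is absent.

**(E2)** Every $g\in\mathcal A_n$ equals $c+g^\circ$, with $c\in\mathbb F$ and $g^\circ$ centered.

**(E3)** The ring $\mathcal A_n$ and its space of centered elements are closed under differentiation. Nonzero terms satisfy $z'/z\in\mathcal A_{n-1}$.

The first two follow from Lemma A.2, since part 1 of that lemma shows that each homogeneous component evaluates to a term.

For (E3), use induction on $n$ and the identity $z'/z=(c'/c+im\cdot\psi')+q\cdot w'$. The chain rule gives
$$g'=g_0+\sum_{l=1}^nw_l'\,g_l .$$
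Here $g_0$ is an $\mathbb F$-combination of series whose monomials occur in $g$. The series $g_l$ is obtained from $g$ by multiplying each monomial by the coordinate $q_l$ of its degree. Every monomial of $g_l$ has $q_l\ne0$, while every monomial of $w_l'\in\mathcal A_{l-1}$ has $q_l=0$. So $w_l'g_l$ is always centered, and $g_0$ is centered when $g$ is.

**Lemma B.1 (No staircases).** Every frame has the following properties.

**(O)** Terms of distinct degrees satisfy $\sum_\gamma z_\gamma\asymp\max_\gamma|z_\gamma|$.

**(L)** Every real centered $g\in\mathcal A_n$ satisfies $g\preceq g'/\lambda$.

Together with (E1), property (O) gives
$$c+g^\circ\asymp\max(|c|,|g^\circ|).\tag{4}$$
In particular the decomposition (E2) is unique, and both parts are real when $g$ is real.

*Proof.* We induct on $n\ge0$, and include statement (S) below in the induction.

*Step 1. If a nonzero term $z=ce^{im\cdot\psi+q\cdot w}$ has $z'/z\prec\lambda$, then $q=0$. If also $z\asymp1$, then $z$ has degree $0$.*

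For $n\ge1$, the element $z'/z\in\mathcal A_{n-1}$ is the sum of $c'/c+im\cdot\psi'\in\mathbb F$ and the centered element $(q\cdot w)'$. By (4) at stage $n-1$, we get $(q\cdot w)'\prec\lambda$. By (L) at stage $n-1$, the real and imaginary parts of $q\cdot w$ are negligible. Hence $q=0$. For $n=0$ there is no $q$.

If $z\asymp1$, then $c\asymp1$, so $c'/c\prec\lambda$ by (3). Hence $m$ is slow.

*Step 2. Proof of (O).*

Let $R_{-1}$ be the residue field of $\mathbb F$. For each degree, the moderate terms modulo the negligible terms form an $R_{-1}$-vector space of dimension at most 1. The formal direct sum of these spaces is a $\Gamma$-graded ring $R_n$. Its nonzero homogeneous elements $[z]$ are units. Conversely, every unit is homogeneous, because $\Gamma$ can be ordered.

Taking residues maps $R_n$ to the residue field of $\mathbb K_\lambda$. Dividing by a largest term shows that (O) is equivalent to the injectivity of this map. In particular, by induction and (E1), every moderate $g\in\mathcal A_{n-1}$ has a well-defined class $[g]\in R_{n-1}$.

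For a term $z\asymp1$, put
$$\partial[z]=[z'/(\lambda z)]\,[z].$$
By (3) and (E3), this is well defined and extends to a derivation of $R_n$. It corresponds to the derivation that $g\mapsto g'/\lambda$ induces on the residue field. The kernel of our map is therefore a proper $\partial$-stable ideal, and it suffices to prove:

**(S)** Every nonzero $\partial$-stable ideal of $R_n$ contains $1$.

This holds for the field $R_{-1}$. Note also a consequence of (S): if $a\ne0$ and $a$ divides $\partial a$, then $a$ is a unit, and hence homogeneous.

Grade $R_n$ by $q_n$ if $n\ge1$, and by the full degree if $n=0$. The part of grade $0$ is $R_{n-1}$. Every other nonzero part has the form $R_{n-1}[z]$. The derivation $\partial$ preserves grades.

Let $I$ be a nonzero stable ideal, and choose a nonzero $x\in I$ supported on a set $E$ of grades that is as small as possible. After multiplying by a homogeneous unit, we have $0\in E$. The grade-$0$ parts of the elements of $I$ supported on $E$ form a nonzero stable ideal of $R_{n-1}$. By induction we may therefore assume that the grade-$0$ part of $x$ is $1$. Then $\partial x\in I$ has smaller support, so $\partial x=0$.

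Suppose $x$ has another nonzero part $a[z]$, with $a\in R_{n-1}$. Then $\partial a=-[z'/(\lambda z)]\,a$, so $a$ is homogeneous by induction. Thus $a[z]=[\tilde z]$ for a term $\tilde z\asymp1$ of nonzero degree with $\tilde z'\prec\lambda$. This contradicts Step 1. Hence $x=1$, which proves (S) and (O).

*Step 3. Proof of (L).*

Suppose $g\ne0$ is real and centered, with $g'/g\prec\lambda$. Let $z$ be a largest term in (E1), and put $P=g/z$. By (O), $P\asymp1$. By (3), $z'/z=g'/g-P'/P\preceq\lambda$, and in $R_n$ we have
$$\partial[P]=-[z'/(\lambda z)]\,[P].$$
By (S), $[P]$ is homogeneous. Its component of degree $0$ is $1$, so $P-1\prec1$.

Now (3) gives $P'\prec\lambda$, and hence $z'/z\prec\lambda$. By Step 1, $z=ce^{im\cdot\psi}$. Its degree is nonzero because $g$ is centered, so $z$ and $\bar z$ have distinct degrees. But $g$ is real and $g-z\prec z$, so $z-\bar z\prec z$. This contradicts (O). ∎

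### B.3 Removing the top frequency

Let $S\subset\mathbb F$ be a ring that contains $\mathbf k[i]$ and all $e^{im\cdot\psi}$ with $m$ slow, and is closed under the elementary operations. Write $\mathcal A_n(S)$ for the subring of $\mathcal A_n$ obtained by using only terms with coefficient $c\in S$. The proofs of (E1) and (E2) apply within $\mathcal A_n(S)$.

**Lemma B.2.** Let $X$ be an elementary system with $k$ phases, and let $\mathcal G\subset\mathrm{Cl}(X)$ be finite. There is a frame $(\psi_0,\dots,\psi_k;w)$ with $\psi_0=t$ such that, for
$$S_j=\mathrm{Cl}\big(e^{im\cdot\psi}:\ m\in\mathbb Z^{j+1}\text{ slow}\big),$$
we have $\mathcal G\subset\mathcal A_n(S_k)$, and
$$\psi_j\in S_{j-1},\qquad\varphi_j-\psi_j\preceq1\qquad(1\le j\le k).$$

If $\lambda=1$, then $S_k=\mathbf k[i]$. If $\lambda\succ1$, then $\psi_{j_0}=\varphi_{j_0}$, and $S_k=\mathrm{Cl}(Y)$ for an elementary system $Y$ with fewer than $k$ phases and frequency $\prec\lambda$.

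*Proof.* Start with the frame $(t;\,)$. Follow a finite construction of $\varphi_1,u_1,\dots,\varphi_k,u_k$ and $\mathcal G$. We enlarge the frame so that everything constructed so far lies in the current ring $\mathcal A_n(S_j)$.

Ring operations and conjugation need no enlargement. Neither does evaluating a member of $\mathcal P$ at negligible arguments: by (E1) and (O), each argument is a series without constant term in negligible terms.

It remains to treat $e^g$ and $e^{ig}$ for real $g=c+g^\circ$, where $c\in S_j$. In the case of $e^{ig}$, either $g$ is moderate or $g$ is the next phase. Either way $g'\preceq\lambda$. By (E3) and (4), both $c'$ and $(g^\circ)'$ are $\preceq\lambda$. By (L), $g^\circ$ is then moderate.

Let $v=g^\circ$ in the case of $e^g$, and $v=ig^\circ$ in the case of $e^{ig}$. If $v-q\cdot w$ is negligible for some rational $q$, then $e^v=e^{q\cdot w}\exp(v-q\cdot w)$ already lies in the ring. Otherwise append $v$ to $w$, which gives a frame.

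The remaining factor, $e^c$ or $e^{ic}$, lies in $S_j$ whenever the step is an elementary operation. When the step forms $u_{j+1}=e^{i\varphi_{j+1}}$, append $\psi_{j+1}=c$ to $\psi$.

We check that this again gives a frame. We have $e^{ic}=u_{j+1}e^{-v}\in\mathbb K_\lambda$. The old degree group embeds in the new one, so centered elements stay centered. It remains to see that $e^{im\cdot\psi}\in\mathbb F$ for slow $m$.

- If $\lambda=1$, then inductively $\psi_1,\dots,\psi_{j+1}\in\mathbf k$. A vector is slow exactly when $m_0=0$, and then $e^{im\cdot\psi}\in\mathbf k[i]$.
- If $\lambda\succ1$, then $m\cdot\psi$ is a tame function, with parameters in $\mathbf k$, of a system of frequency $\prec\lambda$. For slow $m$, appending it as a phase keeps the frequency $\prec\lambda$.

Finally, let $\lambda\succ1$. Since $\varphi_{j_0}\in\mathbb F$, uniqueness in (E2) gives $\psi_{j_0}=\varphi_{j_0}$. The slow vectors with $m_0=0$ thus form a subgroup of $\mathbb Z^k$ of rank less than $k$, with torsion-free quotient.

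Choose a basis of this subgroup in echelon form, so that for each $j$ the basis vectors supported on the first $j$ coordinates span all slow vectors supported there. Let $Y$ consist of the corresponding phases $\chi=m\cdot\psi$. A phase whose last nonzero coordinate is $j$ lies in $S_{j-1}$, which is the closure of $e^{it}$ and the earlier $e^{i\chi}$. So $Y$ is elementary and $\mathrm{Cl}(Y)=S_k$. ∎

The next lemma shows that resonances can be chosen from a countable list.

**Lemma B.3.** Let $X$ be elementary and let $v\in\mathrm{Cl}(X)^d$ be nonzero. Say that a moderate integer vector $m$ *annihilates* $v$ if $m\cdot v\prec|v|$. If some nonzero $m$ annihilates $v$, then so does some nonzero $m$ with entries in $\mathbf k$.

*Proof.* Apply Lemma B.2 to the coordinates of $v$. By (E1) and (O), up to an error $\prec|v|$, the vector $v$ is a finite sum $\sum_\gamma c_\gamma e_\gamma$. Here the $e_\gamma$ are exponentials of distinct degrees, $c_\gamma\in S_k^d$, and $|c_\gamma e_\gamma|\asymp|v|$.

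Moderate integers lie in $\mathbb F$. So by (O), $m$ annihilates $v$ if and only if it annihilates every $c_\gamma$. Now $S_k$ is either $\mathbf k[i]$ or the ring of an elementary system with fewer phases. By induction, annihilating $v$ is equivalent to annihilating finitely many nonzero vectors $c_\nu\in\mathbf k[i]^d$.

Suppose there is a solution with $0<|m|_\infty\le T^K$. Then any minimizer of $\max_\nu|m\cdot c_\nu|/|c_\nu|$ over this range is a solution. Since $\mathbf k$ is an elementary substructure, some minimizer has entries in $\mathbf k$. ∎

### B.4 Separated systems

Two systems $X$ and $Z$ are *equivalent on* $U\subset[0,1]$ if two conditions hold.

- There are tame sets $\Omega,\Omega'$ with $U=\{t:X(t)\in\Omega\}=\{t:Z(t)\in\Omega'\}$.
- On $U$, each state is a tame map of the other.

All parameters must lie in $\mathbf k$. The systems are *equivalent at $\tau$* if this holds for some $U\ni\tau$. This relation is transitive, by intersecting the sets $U$. Genericity, applied to the indicator of $U$, shows that $U$ contains a neighborhood of $\tau$.

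A block system is *separated at $\tau$* if $m\cdot(\theta^l)'\succ\mu_l$ for every block $l$ and every nonzero moderate integer vector $m$.

**Lemma B.4.** Every elementary system $X$ is equivalent at $\tau$ to a separated block system whose frequency is $\preceq$ that of $X$.

*Proof.* We induct on the number $k$ of phases, and apply Lemma B.2.

Represent each $\psi_j$ on $[0,1]$ by a tame function of $t$ and of those $e^{i\chi}$ that involve only $\psi_1,\dots,\psi_{j-1}$. Define the $\chi$ on $[0,1]$ as the corresponding integer combinations. When $\lambda=1$, the $\psi_j$ are simply constants. In both cases $\psi_1,\dots,\psi_k$ form a system.

Choose $K$ such that $|\varphi_j-\psi_j|<T^K$ at $\tau$ for all $j$. Where this inequality holds, $e^{i(\varphi_j-\psi_j)}$ is a tame function of $\varphi_j-\psi_j$. By induction on $j$, the first $j$ phases of the two systems are equivalent on the set where the first $j$ inequalities hold. So $X$ is equivalent at $\tau$ to $(\psi_1,\dots,\psi_k)$. If $\lambda=1$, this system is equivalent to the empty system, and we are done.

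Let $\lambda\succ1$. Complete the basis of slow vectors to a basis of $\mathbb Z^k$. This gives an equivalent system $(Y,\theta)$, where $\theta$ is a tame map of the state of $Y$, has coordinates in $\mathrm{Cl}(Y)$, and satisfies $|\theta'|\asymp\lambda$.

Suppose that $m\cdot\theta'\prec\lambda$ for some nonzero moderate integer vector $m$. By Lemma B.3 we may take $m$ primitive, with entries in $\mathbf k$. By the Euclidean algorithm and elementarity, $m$ is the first row of a unimodular matrix over $\mathbf k$ with moderate integer entries. Its inverse is moderate too. Applying this matrix to $\theta$ changes the state by a tame bijection.

Move the new first coordinate $m\cdot\theta$ into $Y$. The system $Y$ remains elementary, with frequency $\prec\lambda$. The remaining block still has $|\theta'|\asymp\lambda$, so it is not empty.

After finitely many such moves, $m\cdot\theta'\succeq\lambda$ for every nonzero moderate $m$, and $Y$ has fewer than $k$ phases. By induction, $Y$ is equivalent at $\tau$ to a separated system of frequency $\prec\lambda$. Use this equivalence to express $\theta$ as a tame map of the new state, and append it as the last block. ∎

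## C. Proof of Proposition A.1

A *description* is a finite list of shapes of tame sets $H_1(c,b),\dots,H_N(c,b)$ in state spaces. It *fits* the pair $(g,T)$ if, for some $c$ and all boxes $b$,
$$\Big|\,|\{t:g(t)\in b\}|-\sum_{l=1}^N\mathrm{vol}\,H_l(c,b)\Big|\le T^{-q-2}.$$
By (T3), it suffices to find finitely many descriptions such that every pair $(g,T)$ with $T$ large is fitted by one of them.

Suppose this is impossible. Enumerate the descriptions, and choose pairs $(g_\nu,T_\nu)$ with $T_\nu\ge\nu$ that are fitted by none of the first $\nu$. In the ultrapower we obtain an infinite $T$ and a tuple $g$ of formulas, of standard size and with hyperreal constants, that no description fits. We now construct one that does.

Take $K_0=q+3$, and let $\mathbf k$ contain $T$ and the constants of $g$. The arguments of the sine and cosine nodes of $g$ form a system $X$, and $g$ is a tame map of its state. At a generic point every threshold node has a constant germ, so $X$ is elementary there.

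A *chart* consists of a block system $Z$, a set $U$, and tame data witnessing that $X$ and $Z$ are equivalent on $U$. All parameters lie in $\mathbf k$, so there are countably many charts $(Z_l,U_l)$. We define disjoint sets $V_l\subset U_l$ recursively, each of the form $\{t:X(t)\in\text{a tame set}\}$.

Suppose $V_1,\dots,V_{l-1}$ are defined. By equivalence,
$$\{t\in U_l\setminus(V_1\cup\dots\cup V_{l-1}):\ g(t)\in b\}=\{t:Z_l(t)\in H_{l,b}\}$$
for tame sets $H_{l,b}$ of a single shape, with $b$ entering as a parameter. Apply Lemma A.4 to this shape with $K=K_0$, and let $\Lambda^{(l)}$ be the resulting set of states. Put
$$V_l=\{t\in U_l:\ Z_l(t)\in\Lambda^{(l)}\}\setminus(V_1\cup\dots\cup V_{l-1}).$$
By equivalence again, $V_l$ has the required form. For every box $b$,
$$\big|\,|\{t\in V_l:g(t)\in b\}|-\mathrm{vol}(H_{l,b}\cap\Lambda^{(l)})\,\big|\le T^{-K_0}.\tag{5}$$

Let $\tau$ be generic. By Lemma B.4, some chart has $\tau\in U_l$ with $Z_l$ separated at $\tau$. Then $Z_l(\tau)\in\Lambda^{(l)}$, whatever standard exponents were chosen. So $\tau\in V_1\cup\dots\cup V_l$.

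The sets $V_l$ and the bad sets thus form a countable cover of $[0,1]$ by internal sets. By countable saturation of the ultrapower, finitely many of them cover $[0,1]$. Hence, for some standard $N$ and $N'$, the complement of $V_1\cup\dots\cup V_N$ has measure at most $N'T^{-K_0}$.

Summing (5) over $l\le N$ gives a total error of at most $(N+N')T^{-q-3}\le T^{-q-2}$. So the shapes of the sets $H_{l,b}\cap\Lambda^{(l)}$ form a description that fits $(g,T)$. This contradiction proves Proposition A.1, and with it Theorem 4.1. ∎
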